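# Quadratic Exponents for Conceptual Clustering with $k$ Clusters under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Reinke showed that the agglomerative algorithm finds a best-separated clustering by monomials, rectangles, or convex polytopes in polynomial time, provided that the number of clusters is not bounded from above. With at most $k$ clusters, one can search exhaustively for a separator between each pair of clusters, and the exponent of the running time is quadratic in $k$. We prove that, under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. It is $\Theta(k^2)$ for monomials and for rectangles of unrestricted dimension, and $\Theta(dk^2)$ for convex polytopes in every fixed dimension $d\ge4$. For monomials and polytopes, the lower bounds hold even for approximation ratios that improve the trivial ones by an arbitrarily small fixed power.

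**Keywords:** Conceptual Clustering, Separable Partitions, Lower Bounds.

## 1 Introduction

In *conceptual clustering*, each group of observations must have a description in a given language (Michalski & Stepp, 1983). Pitt and Reinke (1988) gave conditions under which repeatedly merging the two closest descriptions leads to an optimal clustering. Their running example is clustering by monomials, and their conditions also cover axis-aligned rectangles and convex polytopes.

The guarantee is lost if at most $k$ clusters are allowed. Their Theorem 4.5 exhibits a problem that meets all the conditions and is NP-hard already for $k=3$. That problem, however, has graph coloring built into its objective function. It does not tell us what a bound on the number of clusters costs in the three example languages, when the objective is simply to keep the clusters far apart. If clusters need no descriptions, the bound costs nothing, since single linkage is optimal for every $k$ (Kleinberg & Tardos, 2006).

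The closest earlier work concerns partitions of $s$ points of $\mathbb R^d$ into $k$ parts with disjoint convex hulls. These can be enumerated in time $s^{O(k)}$ in the plane (Capoyleas, Rote, & Woeginger, 1991), and in polynomial time for any fixed $d$ and $k$ (Hwang, Onn, & Rothblum, 1999). Alon and Onn (1999) showed that their maximum number is $\Theta(s^{d\binom k2})$ for $d\ge3$. This count is not a lower bound for optimization. For $k$-means (Inaba, Katoh, & Imai, 1994), and for convex functions of the sums of the parts (Onn & Schulman, 2001), the exponent drops to $O(dk)$. The conditional lower bounds for center-based clustering in fixed dimension likewise have exponents at most linear in $k$ (Cohen-Addad, de Mesmay, Rotenberg, & Roytman, 2018; Blank et al., 2026).

We show that, under the Exponential Time Hypothesis (ETH), no such drop occurs for the minimum distance between descriptions. The exponent is $\Theta(k^2)$ for Pitt and Reinke's own monomial problem. For polytopes it is $\Theta(dk^2)$ in every dimension $d\ge4$, with no logarithmic loss in either parameter. We also bound the constant for monomials: an exponent below $k(k-1)/3$ would beat Williams' (2005) algorithm for MAX-CUT, whatever the exponent of matrix multiplication.

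Several ingredients are borrowed. We route through a network in the manner of Clos (1953), guess partial cut sizes as Williams does, and place thin bodies along the two rulings of a saddle as Chazelle (1984) does.

Section 2 defines the problems. Section 3 uses an example to explain the upper bounds and to motivate a labeling problem. Section 4 proves the lower bounds.

## 2 Definitions

Let $S$ be a set of $s$ points. We consider three languages.

- **Monomials.** Here $S\subseteq\{0,1\}^n$, and a cluster is a conjunction of literals. The distance between two clusters is the number of attributes on which they have opposite literals.
- **Rectangles.** Here $S\subset\mathbb Q^n$, with $n$ part of the input, and a cluster is a closed axis-aligned box, possibly degenerate.
- **Polytopes.** Here $S\subset\mathbb Q^d$, with $d$ fixed, and a cluster is the convex hull of finitely many points.

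In the last two cases, the distance between clusters is the least Euclidean distance between a point of one and a point of the other.

**Definition 2.1** *A* clustering *of $S$ is a set $C$ of clusters that covers $S$ and has no proper subset that does so. Its* goodness *$D(C)$ is the least distance between two of its clusters, or $0$ if it has only one.*

For monomials, Pitt and Reinke maximize $\min\{T(C),D(C)\}$, where $T(C)$ is the least number of literals in a cluster. This equals $D(C)$, since $T(C)\ge D(C)$.

**Definition 2.2** *The* $k$-clustering problem *asks for a clustering of greatest goodness among those with at most $k$ clusters. An algorithm* approximates it within $R$ *if it returns a clustering with at most $k$ clusters whose goodness is at least $1/R$ times this optimum.*

Two clusters suffice for a trivial approximation. For monomials, splitting on any nonconstant attribute gives ratio $n$. For polytopes, projecting onto a diameter of $S$ and splitting at the largest gap gives ratio $s$.

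Algorithms are deterministic. The numbers $k$ and $d$ are fixed, and multiplicative constants may depend on them. Constants hidden in exponents do not. We omit factors polynomial in the bit length of a coordinate, which is $O(\log s)$ in our hard instances. We write $K=\binom k2$, and let $\omega\ge2$ be any achievable exponent for matrix multiplication, such as $2.38$.

ETH states that for some $c>0$, 3-SAT on $M$ variables cannot be decided in time $O(2^{cM})$ (Impagliazzo, Paturi, & Zane, 2001). We use the following consequence (see Cygan et al., 2017).

**Fact 2.3** *Under ETH there is $c_0>0$ such that 3-colorability of graphs with $M$ vertices and maximum degree $4$ cannot be decided in time $O(2^{c_0M})$.*

## 3 Choosing Separators

### 3.1 An Example

Consider the three monomials
$$m_1=\bar x_{12}\bar x_{13},\qquad m_2=x_{12}\bar x_{23},\qquad m_3=x_{13}x_{23}.$$
Each pair is separated by an attribute of its own. We may think of $x_{ij}$ as deciding a contest between clusters $i$ and $j$. A point is covered exactly when some cluster wins all its contests. Thus six of the eight vectors are covered, and the two with cyclic outcomes are not.

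With $k$ clusters there are $K$ separators to choose, and the requirement that $S$ be covered makes the choices depend on one another.

### 3.2 Exhaustive Search

**Proposition 3.1** *The $k$-clustering problem is solvable in time $O(sn^{K+1})$ for monomials, $O((sn)^{K+1})$ for rectangles, and $s^{O(dk^2)}$ for polytopes. For monomials it is also solvable in time $O(s^3n^{(6+\omega)k^2/18+O(k)})$.*

**Proof:** Try each number of clusters up to $k$. In a clustering of positive goodness, each pair of clusters is separated by a literal, an axis-aligned hyperplane, or a hyperplane. These split $S$ in at most $2n$, $O(sn)$, and $O(s^d)$ ways, respectively, and the last can be listed in time $s^{O(d)}$.

Choose a split for every pair, and let $S_i$ be the set of points on the side of $i$ in all its splits. The $S_i$ are disjoint. If they are nonempty and their sizes sum to $s$, evaluate the clustering formed by the smallest clusters containing them. One choice gives clusters contained in those of an optimal clustering, and is therefore optimal.

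For the last bound we reduce to triangle detection (Nešetřil & Poljak, 1985). Divide the indices into three nearly equal groups. Guess the goodness $\Delta$, the number of points covered by each group, and the at most $k^2/3$ splits between groups. The clusters of a group now depend only on its internal splits, for which there are $(2n)^{k^2/18+O(k)}$ choices. Make a vertex of each choice whose clusters are nonempty, cover the guessed number of points, and have mutual distances at least $\Delta$. Join choices for different groups if all distances between their clusters are at least $\Delta$. A triangle is a solution, and one can be found by matrix multiplication. □

### 3.3 A Hard Labeling Problem

Our reductions will impose constraints on two separators that share a cluster. We first show that such constraints are enough to make all the choices costly.

**Definition 3.2** *The digraph $\Gamma_m$ has four classes of $m$ nodes, indexed by $t\in\mathbb Z_4$, and all arcs from class $t$ to class $t+1$. Arcs $f,e$ are* consecutive *if the head of $f$ is the tail of $e$. In the problem $\mathrm{ARC}(m,r)$, each arc carries $r$* digits *with values in $[N]=\{1,\dots,N\}$. The input is $N$ and a list of* forbidden pairs, *each of the form "digit $\mu$ of $f$ is $u$ and digit $\nu$ of $e$ is $v$" for consecutive $f,e$. The instance is* satisfiable *if some assignment avoids them all.*

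**Lemma 3.3** *Under ETH there are $\alpha_0>0$ and $m_0$ such that, for all fixed $m\ge m_0$ and $r\ge1$, $\mathrm{ARC}(m,r)$ cannot be decided in time $O(N^{\alpha_0rm^2})$.*

**Proof:** Take a graph as in Fact 2.3. Distribute its vertices evenly over the nodes of class $0$, and its at most $2M$ edges evenly over those of class $2$. The vertex-edge incidences form a bipartite multigraph between these classes, of maximum degree at most $4\lceil M/m\rceil$. By König's theorem, we can properly edge-color it with that many colors in polynomial time. Route an incidence of color $j$ along two arcs, through node $j\bmod m$ of class $1$.

We now store *items*, each holding one of three colors:

- one for each vertex, on an arc entering its node;
- one for each incidence on each arc of its route;
- one for each edge, on an arc leaving its node.

Spread the items of the first and third kinds evenly over the available arcs. Every arc then has at most $4M/m^2+O(1)$ items.

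Require the first item of an incidence to equal the item of its vertex, and the second to equal the first. Require the item of an edge to equal the second item of one of its incidences and to differ from that of the other. Each requirement involves consecutive arcs, and all can be met exactly when the graph is 3-colorable.

Pack the items of each arc evenly into $r$ digits, so that $N=O(3^{4M/(rm^2)})$. Forbid every pair of digit values that violates a requirement. This takes time $N^2M^{O(1)}$. With $\alpha_0=c_0/7$ and $\alpha_0m_0^2\ge2$, the supposed algorithm contradicts Fact 2.3, since $4\log_23<7$. □

## 4 The Lower Bounds

### 4.1 Monomials and Rectangles

In the approximation statements, $\theta=1$ is the case of exact optimization.

**Theorem 4.1**

(a) *Assume ETH. For every $\theta\in(0,1]$ there are $\alpha>0$ and $k_0$ such that, for every fixed $k\ge k_0$, monomial $k$-clustering cannot be approximated within $n^{1-\theta}$ in time $O((s+n)^{\alpha k^2})$.*

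(b) *Let $k\ge3$ and $c\ge2$. If monomial $k$-clustering is solvable in time $O((s+n)^c)$, then MAX-CUT on $M$ vertices is solvable in time $2^{cM/K}$ times a polynomial in $M$.*

Williams' algorithm takes time $2^{\omega M/3}$ times a polynomial. So, unless that bound can be improved exponentially, the best exponent for monomials lies between $\omega k^2/6$ and $(6+\omega)k^2/18$, up to $O(k)$.

Both parts use one construction. A *block system* partitions the $n$ attributes into nonempty blocks $B(e,v)$, one for each pair $e\subset[k]$ and each $v\in[N]$. It also gives sets $R(e,v)$ of attributes, taken from blocks of pairs that share exactly one index with $e$. An assignment $(v_e)$ leaves the *survivors*
$$W_e=B(e,v_e)\setminus\bigcup_f R(f,v_f),$$
and its *value* is $\min_e|W_e|$.

**Lemma 4.2** *From a block system one can construct, in time $O(n^2)$, a set $S\subseteq\{0,1\}^n$ of $O(n)$ points with the following property. For each $\Delta\ge2$, $S$ has a clustering with at most $k$ clusters and goodness at least $\Delta$ iff some assignment has value at least $\Delta$.*

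We derive the theorem before proving the lemma.

**Proof of Theorem 4.1:** (a) Let $m=\lfloor k/4\rfloor$, and regard the arcs of $\Gamma_m$ as pairs in $[k]$. Fix an integer $q$ with $\theta(q+1)>1$. Given an instance of $\mathrm{ARC}(m,1)$, give every block $N^q$ attributes. Let $R(e,v)$ be the union of the blocks $B(f,u)$ for which "$f$ is $u$ and $e$ is $v$" is forbidden.

Satisfying assignments have value $N^q$, and all others have value $0$. The optimal goodness is therefore at least $N^q$ if the instance is satisfiable, and at most $1$ otherwise. Since $n=KN^{q+1}$, a ratio of $n^{1-\theta}$ distinguishes these cases for large $N$. For $\alpha$ small and $k_0$ large in terms of $q$, this contradicts Lemma 3.3.

(b) Add isolated vertices so that the vertices can be divided into $K$ groups $V_e$ of size $\lceil M/K\rceil$. A value for $e$ is a 2-coloring of $V_e$.

Charge each graph edge, with ends in $V_f$ and $V_g$, to a pair $e$ that shares exactly one index with each of $f$ and $g$. If $f\ne g$, take one index from $f\setminus g$ and one from $g\setminus f$. If $f=g$, take one inside $f$ and one outside.

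Put $\Delta=M^2+2$, and guess integers $0\le t_e\le M^2$. Each block $B(e,v)$ has $\Delta-t_e$ unlabeled attributes. It has two more for each edge charged to $e$, labeled with the two colorings of its ends that cut it. Let $R(f,v)$ consist of all attributes whose label contradicts the coloring $v$ of $V_f$.

Then $|W_e|\ge\Delta$ iff at least $t_e$ of the edges charged to $e$ are cut. The maximum cut is thus the largest $\sum_e t_e$ for which goodness $\Delta$ is attainable. There are polynomially many guesses, and $s+n=O(M^22^{M/K})$ for each. □

**Proof of Lemma 4.2:** On a block of $\{i,j\}$ with $i<j$, say that $0$ *favors* $i$ and $1$ *favors* $j$. Let $c_i$ be the monomial requiring all attributes in blocks of pairs containing $i$ to favor $i$. Put into $S$ a path of points satisfying $c_i$, along which the remaining attributes change from $0$ to $1$ one at a time.

For each ordered pair $(i,j)$ and each $v$, add a point $p(i,j,v)$. With $e=\{i,j\}$ and $l\notin e$, it is defined as follows:

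- it favors $i$ on $B(e,v)$, and $j$ on the other blocks of $e$;
- it favors $j$ on the blocks of $\{j,l\}$;
- it favors $i$ on the blocks of $\{i,l\}$, except on $R(e,v)$, where it favors $l$;
- it is $0$ elsewhere.

Suppose an assignment has value at least $\Delta$. Let $m_i$ require the attributes of $W_e$ to favor $i$, for all $e\ni i$. Then $m_i$ covers the $i$th path, and its distance from $m_j$ is $|W_{\{i,j\}}|\ge\Delta$. The point $p(i,j,v)$ satisfies $m_i$ if $v=v_{\{i,j\}}$, and satisfies $m_j$ otherwise. This is the required clustering.

Conversely, let $C$ have at most $k$ clusters and goodness at least $\Delta\ge2$. Adjacent points lie in the same cluster, so the $i$th path lies in one cluster $m_i$. Every literal of $m_i$ is then a literal of $c_i$. Since $c_i$ and $c_j$ have no literal in common, $m_i=m_j$ would make this cluster the empty monomial and give $D(C)=0$. Hence $C=\{m_1,\dots,m_k\}$.

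The monomials $m_i$ and $m_j$ conflict somewhere, and only on blocks of $e=\{i,j\}$. Choose $v_e$ so that they conflict on $B(e,v_e)$. The point $p(i,j,v_e)$ then violates $m_j$. It also violates each $m_l$ with $l\notin e$, at an attribute where $m_l$ conflicts with $m_j$. It must therefore satisfy $m_i$.

It follows that $m_i$ has no literal on another block of $e$, and none on $R(e,v_e)$. By symmetry the same holds for $m_j$. Applying this to all pairs shows that $m_i$ and $m_j$ conflict only on $W_e$. Thus $|W_e|\ge\Delta$. □

**Corollary 4.3** *Theorem 4.1(a) with $\theta=1$, and Theorem 4.1(b), also hold for rectangles.*

**Proof:** Shrinking each rectangle to the bounding box of its points does not reduce goodness. For $S\subseteq\{0,1\}^n$ these boxes are faces of the cube. The distance between two faces is the square root of the distance between their monomials. □

### 4.2 Polytopes

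The preceding construction gives each possible separator coordinates of its own. For polytopes, four coordinates can serve all of them.

**Theorem 4.4** *Assume ETH. For every $\theta\in(0,1]$ there are $\alpha>0$ and $k_0$ such that, for all fixed $k\ge k_0$ and $d\ge4$, polytope $k$-clustering in $\mathbb R^d$ cannot be approximated within $s^{1-\theta}$ in time $O(s^{\alpha dk^2})$.*

**Lemma 4.5** *Fix integers $m,r\ge1$, $k\ge4m+4$, and $q\ge7$. From an instance of $\mathrm{ARC}(m,r)$ with $N$ sufficiently large, one can construct in time $O(N^{q+2})$ a set $S\subset\mathbb Q^{4r}$ of $O(N^{q+1})$ points such that:*

(a) *if the instance is satisfiable, some clustering with $k$ polytopes has goodness $\Omega(N^{-6})$;*

(b) *if some clustering with at most $k$ polytopes has goodness greater than $N^{-q}$, the instance is satisfiable.*

**Proof of Theorem 4.4:** Take $r=\lfloor d/4\rfloor$, $m=\lfloor k/4\rfloor-1$, and $q$ with $\theta(q+1)>7$. Embed $\mathbb R^{4r}$ in $\mathbb R^d$. This leaves the optimum unchanged, because clusters may be shrunk to the hulls of their points.

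On a satisfiable instance, the approximation has goodness $\Omega(N^{-6-(q+1)(1-\theta)})$, which exceeds $N^{-q}$ for large $N$. It therefore decides $\mathrm{ARC}(m,r)$. For $k\ge16$ we have $rm^2\ge dk^2/448$. Take $\alpha=\alpha_0/(448(q+1))$, and take $k_0$ large enough that $m\ge m_0$ and that the time to build $S$ and evaluate the output is absorbed. This contradicts Lemma 3.3. □

The rest of this section proves Lemma 4.5. We choose rational constants in this order: $L$ large and integral, $H$ large, $\varepsilon$ small, and $\kappa$ small. None depends on $N$. Constants hidden in $O(\varepsilon)$ may depend on $k,r,L,H$, but not on $\varepsilon$.

### 4.3 An Arrangement in Four Dimensions

Choose $k$ nodes $(t,a)$, with $t\in\mathbb Z_4$ and $a\in\{k+1,\dots,2k\}$, so that each class has at least $m+1$. Include all arcs from class $t$ to class $t+1$. The $m$ nodes with smallest $a$ in each class are *active*, as are the arcs between them. They form $\Gamma_m$.

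Use coordinates $(x,y,z,w)$. To each node we assign a line on the saddle $z=xy$ in $\mathbb R^3$:

| Node | $(0,a)$ | $(1,a)$ | $(2,a)$ | $(3,a)$ |
|---|---|---|---|---|
| Line | $x=L+a$ | $y=-L-a$ | $x=-L-a$ | $y=L+a$ |

We call the node with line $x=X$ *row* $X$, and the node with line $y=Y$ *column* $Y$. Each row and each column are joined by one arc. Their lines cross at $(X,Y,XY)$, where the tangent plane of the saddle is the zero set of the affine function
$$\tau_{XY}=z-xy+(x-X)(y-Y).$$
The map $\rho(x,y,z,w)=(y,-x,-z,w)$ has order four and sends the line of $(t,a)$ to that of $(t+1,a)$. Define the affine functions
$$F_{a,b}=a^2-2aw-b^2+2b(x-L)-\varepsilon^{-1}\tau_{L+b,\,L+a},$$
$$\varphi_{a,b}=2a-2w+\varepsilon^{-1}(x-L-b).$$
They satisfy
$$F_{a',b}=F_{a,b}+(a'-a)\varphi_{a,b}+(a'-a)^2.\tag{1}$$
For the arc $e$ from $(t-1,a)$ to $(t,b)$, put $F_e=F_{a,b}\circ\rho^{-t}$ and $\varphi_e=\varphi_{a,b}\circ\rho^{-t}$.

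The *region* of a node is defined by $F_e>0$ for all entering arcs, $F_e<0$ for all leaving arcs, and a slab condition. The slab is $|x-X|<1/4$ for row $X$, and $|y-Y|<1/4$ for column $Y$.

**Lemma 4.6** *Let $L$ be large and then $\varepsilon$ small. Let $f,e$ be consecutive arcs, with $e$ from $i$ to $j$. Then $F_e,\varphi_e,F_f,\varphi_f$ are affine coordinates on $\mathbb R^4$. Their common zero $p_{fe}$ satisfies all the inequalities of the regions of $i$ and $j$, except those on $F_e$ and $F_f$. It has $0<w<3k$, and its first three coordinates are within $O(\varepsilon)$ of the crossing of the lines of $i$ and $j$.*

**Proof:** By symmetry, let the arcs be $(2,l)\to(3,a)\to(0,b)$. Change to affine coordinates $(\xi,\eta,h,w)$, where
$$x=L+b+\varepsilon\xi,\qquad y=L+a+\varepsilon\eta,\qquad \tau_{L+b,\,L+a}=\varepsilon h.$$
Then $z-xy=\varepsilon h-\varepsilon^2\xi\eta$. As $\varepsilon\to0$, the four functions converge coefficientwise:
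$$\begin{aligned}
F_e&\to a^2-2aw+b^2-h, &\varphi_e&=2a-2w+\xi,\\
F_f&\to l^2-2lw+a^2+h+(2L+b+l)\eta,\quad &\varphi_f&=2l-2w+\eta.
\end{aligned}$$
Set the limits to zero and eliminate $\xi,\eta,h$. What remains is
$$l^2+2a^2+b^2-2(l+a)w+2(w-l)(2L+b+l)=0.$$
The coefficient of $w$ is $4L+2b-2a$, so the limiting system is nonsingular for large $L$. As $L\to\infty$, its solution has $w\to l$, $\eta\to0$, $\xi\to2(l-a)$, and $h$ bounded.

We check the leaving arcs at this solution. For the arc from $(3,a)$ to $(0,b')$ with $b'\ne b$, the limiting function has value
$$-(b'-b)^2+(b'-b)\eta,$$
which is negative once $|\eta|<1$. For the arc from $(0,b)$ to $(1,c)$, it has value
$$b^2-2bw-c^2-2c(2L+a)+h+(2L+a+c)\xi.$$
Divided by $L$, this tends to $4(l-a-c)$, which is negative because $l-a<k<c$.

Fix a large $L$. Nonsingularity and these strict inequalities persist for small $\varepsilon$. The solution stays bounded in the new coordinates, which gives the location of $p_{fe}$ and the slab conditions. Finally, by (1), the function of every other arc entering $i$ or $j$ equals a nonzero square at $p_{fe}$. □

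### 4.4 The Instance

**Separators.** Add $4r-4$ coordinates $A_{\pi,\mu},B_{\pi,\mu}$, for $\pi\in\{0,1\}$ and $2\le\mu\le r$. The functions and regions above ignore them. For an active arc $e$ whose head is in a class of parity $\pi$, put
$$\varphi_e^1=\varphi_e,\qquad \psi_e^1=1-\sum_{\mu\ge2}B_{\pi,\mu},\qquad \varphi_e^\mu=A_{\pi,\mu},\quad \psi_e^\mu=B_{\pi,\mu}\quad(\mu\ge2).$$
Call $F_e,\varphi_e^1,\dots,\varphi_e^r,\psi_e^2,\dots,\psi_e^r$ the *coordinates of $e$*. Consecutive arcs have opposite parities. By Lemma 4.6, their coordinates together form an affine coordinate system on $\mathbb R^{4r}$.

Let $\delta=N^{-2}$. The digits $\mathbf v=(v_1,\dots,v_r)$ on $e$ will be represented by the separator
$$F_e^{\mathbf v}=F_e+\sum_\mu\left(\delta^2v_\mu^2\,\psi_e^\mu-2\delta v_\mu\,\varphi_e^\mu\right).$$
On bounded sets, $F_e^{\mathbf v}=F_e+O(1/N)$. Let $Z_e^\mu$ be the flat on which $\varphi_e^\nu=\psi_e^\nu=0$ for all $\nu\ne\mu$. There $\psi_e^\mu=1$, so the separator depends only on $v=v_\mu$. It equals
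$$F_e^{\mu,v}=F_e+\delta^2v^2-2\delta v\,\varphi_e^\mu .$$

**Test points.** For each forbidden pair "digit $\mu$ of $f$ is $u$ and digit $\nu$ of $e$ is $v$", take the unique point of $Z_f^\mu\cap Z_e^\nu$ with
$$\varphi_f^\mu=\delta u,\quad F_f=\delta^2(u^2-\tfrac12),\qquad \varphi_e^\nu=\delta v,\quad F_e=\delta^2(v^2-\tfrac12).$$
Its projection to $\mathbb R^4$ is within $O(1/N)$ of $p_{fe}$. At this point,
$$F_f^{\mu,u'}=\delta^2\left((u'-u)^2-\tfrac12\right),\qquad F_e^{\nu,v'}=\delta^2\left((v'-v)^2-\tfrac12\right).\tag{2}$$

**Rods.** These will force an arbitrary separating hyperplane to encode digits. Take an active arc $e$ from $i$ to $j$, a digit position $\mu$, and any active arc $f$ entering $i$. The flat $Z_e^\mu$ is parameterized by $F_e$, $\varphi_e^\mu$, and the $2r$ coordinates of $f$.

Let $o$ be the point of this flat at which all these coordinates vanish, except that $F_f$ is a small positive constant. By Lemma 4.6, we can choose $o$ and a small closed ball around it on which all inequalities of the regions of $i$ and $j$ hold, except that on $F_e$. We also require the ball to have radius less than $1$, to satisfy $0<w<3k$, and to project to within $\varepsilon$ of $p_{fe}$.

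From $o$, draw a short segment of constant length along each of the $2r+1$ coordinate axes of the flat other than the $F_e$-axis. Mark $N+1$ equally spaced points on each segment. Through each marked point draw a *rod*, on which $F_e$ ranges over $[-\kappa,\kappa]$ and the other coordinates are constant. The segments and $\kappa$ are small enough that all rods lie in the ball.

From each rod remove the $N$ *gaps* $\{|F_e^{\mu,v}|<N^{-6}\}$, $v\in[N]$. They lie where $F_e=O(1/N)$, so both ends of the rod remain. The remaining closed intervals are called *pieces*.

**Cores.** Let $Q=[0,3k]\times[-1,2]^{4r-4}$, a box in $w$ and the added coordinates. The *anchors* of row $X$ and of column $Y$ are, respectively,
$$(X,\ \pm2L,\ \pm2LX-\varepsilon H,\ \mathbf u)\qquad\text{and}\qquad(\pm2L,\ Y,\ \pm2LY+\varepsilon H,\ \mathbf u),$$
with matching signs, where $\mathbf u$ ranges over the vertices of $Q$. We take $L>2k$, so that all $|X|,|Y|<2L$.

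The function $\tau_{XY}/\varepsilon$ is $-H$ at the anchors of row $X$ and $H$ at those of column $Y$. For the arc $e$ between them, the other terms of $F_e$ are bounded there independently of $H$ and $\varepsilon$. The formula for $F_{a,b}$ and the symmetry $\rho$ now show that, for large $H$, every anchor lies in the region of its node.

The *core* of a node consists of segments joining one of its anchors to

- all its other anchors;
- the ends with $F_e=\kappa$ of the rods of its entering arcs $e$;
- the ends with $F_e=-\kappa$ of the rods of its leaving arcs $e$.

**The point set.** Let $S$ contain the test points, together with points spaced at most $N^{-q}$ apart along each piece and each core segment, endpoints included. There are $O(N^2)$ test points and $O(N^2)$ segments, of total length $O(N)$. Hence $s=O(N^{q+1})$. Dividing segments into equal parts keeps all coordinates rational with $O(\log N)$ bits.

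Call test points and points of rods *inner points*. Each has its first three coordinates within $O(\varepsilon)$ of the crossing of two active lines, and its other coordinates in $Q$. These lines belong to the two ends of the arc called $e$ in the point's construction.

### 4.5 Correctness

**Proof of Lemma 4.5(a):** Given a satisfying assignment, replace each active $F_e$ by the corresponding $F_e^{\mathbf v}$ in the definition of the regions. Inequalities that held with a constant margin still do, so each core lies in its own region.

On a piece of a rod of $e$, the function $F_e^{\mathbf v}$ has constant sign and absolute value at least $N^{-6}$. The piece therefore lies in the region of the head or the tail of $e$.

Consider a test point, with $e$ from $i$ to $j$. If digit $\nu$ of $e$ is not $v$, then (2) puts the point in the region of $j$. Otherwise digit $\mu$ of $f$ is not $u$, and (2) puts it in the region of $i$.

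Take as clusters the hulls of the points of $S$ in the $k$ regions. A row and a column are separated by an affine function with bounded gradient, which is at least $N^{-6}$ on one cluster and at most $-N^{-6}$ on the other. Two rows, or two columns, are at distance at least $1/2$ by the slab conditions. The goodness is $\Omega(N^{-6})$. □

**Proof of Lemma 4.5(b):** Let $C$ have at most $k$ clusters and goodness greater than $N^{-q}$. Consecutive sample points lie in the same cluster. By convexity, each core and each piece lies in a single cluster. Any two clusters are strictly separated by an affine function.

**[Step 1]** *If an affine function $g$ is negative on the core of row $X$ and positive on the core of column $Y$, then after positive scaling $g=\tau_{XY}+O(\varepsilon)$ on bounded sets.*

Write $g=\lambda\tau_{XY}+g_0(x,y,\mathbf u)$, with $g_0$ affine. The anchors give
$$g_0<\lambda\varepsilon H\ \text{ on }\{X\}\times[-2L,2L]\times Q,$$
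$$g_0>-\lambda\varepsilon H\ \text{ on }[-2L,2L]\times\{Y\}\times Q.$$
The relative interiors of these boxes share a fixed point. Hence $\lambda>0$, and we scale so that $\lambda=1$. Then $|g_0|<\varepsilon H$ at the shared point. Together with the one-sided bounds, this gives $g_0=O(\varepsilon)$ on both boxes. The boxes affinely span the $(x,y,\mathbf u)$-space, so the coefficients of $g_0$ are $O(\varepsilon)$.

**[Step 2]** *Each cluster contains exactly one core.*

Suppose a cluster $P$ contains the cores of two rows $X\ne X'$. For any column $Y$, some anchor of $X'$ has
$$\tau_{XY}=(X'-X)(\pm2L-Y)-\varepsilon H\ge1-\varepsilon H.$$
By Step 1, the core of $Y$ cannot be separated from $P$. So $P$ contains all column cores. Symmetrically, a cluster containing two column cores contains all row cores.

If $P$ contains the cores of row $X$ and column $Y$, then for each column $Y'\ne Y$, some anchor of $Y$ has $\tau_{XY'}\ge1$. Again $P$ contains all column cores. In every case, a cluster containing two cores contains them all.

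Such a cluster would contain $S$. Indeed, consider the first three coordinates of the anchors at $\varepsilon=0$. A crossing $(X,Y,XY)$ lies in the relative interior of the quadrilateral spanned by the anchors of its two lines. The anchors of any other row lie on both sides of that quadrilateral's plane. So the crossing is interior to the hull of all anchors. For small $\varepsilon$, the hull of the actual anchors therefore contains every inner point, and hence every core.

This would give $|C|=1$ and $D(C)=0$. Thus the $k$ cores lie in distinct clusters, and there are no other clusters. We name each cluster by its node.

**[Step 3]** *An inner point near the crossing of row $X$ and column $Y$ lies in one of their two clusters.*

Let $X'\ne X$ be a row. There are inactive columns on both sides of the active column $Y$, so some column $Y'$ has $(X-X')(Y-Y')\ge1$. At the inner point, $\tau_{X'Y'}\ge1-O(\varepsilon)$. By Step 1, the point is not in the cluster of $X'$. Columns other than $Y$ are excluded symmetrically.

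**[Step 4]** *The clusters determine digits.*

For each active arc $e$, fix an affine function $g_e$ that is negative on the cluster of its tail and positive on the cluster of its head. Fix a digit position $\mu$.

Along each rod for $(e,\mu)$, the function $g_e$ passes from negative to positive, since the ends belong to the two cores. The rods are parallel, so we may scale $g_e$ positively to have derivative $1$ with respect to $F_e$ along all of them. Each difference $g_e-F_e^{\mu,v}$ is then constant in the direction of the rods.

By Step 3, $g_e$ has no zero on a piece, so its zero on each rod lies in a gap. Hence every marked point has a value $v$ with $|g_e-F_e^{\mu,v}|<N^{-6}$ at that point.

Among the $N+1$ marked points of a segment, two have the same $v$. For that $v$, the affine function $g_e-F_e^{\mu,v}$ is $O(N^{-5})$ on the whole segment. The segments share the point $o$, where the values $F_e^{\mu,v}(o)=\delta^2v^2$ differ from one another by at least $N^{-4}$. For large $N$, all segments therefore yield the same $v$. We take it as digit $\mu$ of $e$.

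The segments and the rod direction span $Z_e^\mu$, so
$$g_e=F_e^{\mu,v}+O(N^{-5})\quad\text{on bounded subsets of }Z_e^\mu.\tag{3}$$

**[Step 5]** *These digits avoid every forbidden pair.*

Suppose they realize a forbidden pair on $f,e$, with $e$ from $i$ to $j$. Its test point lies in $Z_f^\mu\cap Z_e^\nu$. Both functions in (2) equal $-N^{-4}/2$ there. By (3), both $g_f$ and $g_e$ are negative at the point; the positive scalings in Step 4 do not affect signs.

The head of $f$ is $i$ and the head of $e$ is $j$, so the point lies in neither of their clusters. This contradicts Step 3, and completes the proof of Lemma 4.5. □

## 5 Conclusion

We have determined what an upper bound on the number of clusters costs in Pitt and Reinke's three example languages, when goodness is the minimum distance between clusters.

- Under ETH, the exponent of the running time is $\Theta(k^2)$ for monomials and for rectangles of unrestricted dimension.
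- Under ETH, it is $\Theta(dk^2)$ for convex polytopes in every fixed dimension $d\ge4$.
- For each fixed $\theta>0$, these lower bounds persist for approximation within $n^{1-\theta}$ for monomials and $s^{1-\theta}$ for polytopes. The ratios $n$ and $s$ are trivial to attain.
- For monomials, an exponent below $k(k-1)/3$ would solve MAX-CUT on $M$ vertices in time $O(2^{\beta M})$ for some $\beta<2/3$.

Thus, under ETH, no extension of the agglomerative algorithm to a bounded number of clusters can improve the exponent of exhaustive search by more than a constant factor.

The polytope construction does not cover $d=3$, since each test point uses four independent coordinates. It also gives no explicit constant. For monomials, a gap remains between the conditional lower bound $\omega k^2/6$ and the upper bound $(6+\omega)k^2/18$.
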